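\documentclass{amsart}
\usepackage{amsmath, amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\gp}{\operatorname{gp}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title[The limits of geometric programming]
{The limits of geometric programming for bounding a polynomial on a product of hyperellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $K\subseteq\RR^n$ be a product of hyperellipsoids of fixed even degree $d$. Ghasemi and Marshall \cite{GM} bound polynomials of degree at most $d$ on $K$ by means of a small geometric program. We determine how much any other program of this type can gain over theirs. We allow every conic formulation built from $N$ convex cones of dimension at most three, which includes linear, second-order, power and exponential cone formulations. For $N$ beyond a fixed power of $n$, the best possible relative error has exact order $(1+n/\log N)^{(d-1)/2}$, for every $K$. The Ghasemi--Marshall bound has relative error of order $n^{(d-1)/2}$. More strongly, for any prescribed monomials and absolute values of the coefficients, and for most choices of signs, no formulation improves on their bound by more than a factor $O((\log N)^{(d-1)/2})$. This exponent is sharp. Their bound is also optimal in the worst case, up to a factor $O((\log N)^{d-1})$, for each individual sparsity pattern. The proofs rest on a dimension-free positivity theorem for perturbations of the heat semigroup by differential operators of higher order.
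\end{abstract}

\maketitle

\section{Introduction}

Fix an even integer $d\ge2$, positive reals $a_1,\dots,a_n$ and a partition $I_1,\dots,I_m$ of $\{1,\dots,n\}$. Put
\[
g_j:=1-\sum_{i\in I_j}(x_i/a_i)^d,\qquad K:=\{\x\in\RR^n: g_1(\x)\ge0,\dots,g_m(\x)\ge0\}.
\]
Throughout, $f=\sum f_\alpha\x^\alpha$ is a real polynomial of degree at most $d$, normalized so that $f(0)=0$. The letters $c,C$ denote positive constants which depend only on $d$ and may change from line to line.

Continuing \cite{GM0} and \cite{GLM}, Ghasemi and Marshall \cite{GM} compute a lower bound $s(f,\mathbf g)$ for $f$ on $K$ by geometric programming. It is far cheaper than Lasserre's semidefinite bound \cite{L} for sparse $f$ of high degree, but less accurate. In \cite[Table 3]{GM} the resulting enclosure of $f(K)$ is up to about twelve times longer than the semidefinite one, with at most ten variables. It is natural to ask whether this loss is due to their particular program or to geometric programming as such. Many candidates for a better program have been proposed; see \cite{AM}, \cite{CS}, \cite{DIW} and \cite{MCW}.

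To treat all candidates at once, define a \emph{formulation of size $N$} to consist of convex cones $\CC_1,\dots,\CC_N\subseteq\RR^3$ containing $0$, a linear subspace $E\subseteq(\RR^3)^N$, and a linear map $\Pi:E\to\RR[\x]$, such that every member of
\[
\Sigma:=\Pi\bigl(E\cap(\CC_1\times\dots\times\CC_N)\bigr)
\]
is nonnegative on $K$. We call the members of $\Sigma$ \emph{certificates}, and identify the formulation with the lower bound
\[
L(f):=\sup\{r\in\RR: f-r\in\Sigma\}.
\]
Exponential cones express posynomial constraints in logarithmic variables, as well as relative entropy constraints. Power cones express arithmetic-geometric mean and second-order cone constraints. So $s(f,\mathbf g)$ is of this form, and so are the bounds based on linear programming, sums of binomial squares, sums of nonnegative circuit polynomials or relative entropy certificates, at any level of the associated hierarchies. The data of a formulation need not be computable. They may depend on $K$, on the monomials of $f$, and even on the numbers $|f_\alpha|$. The one restriction is that $f$ itself enters through the linear equation $f-r=\Pi(y)$. Some such restriction is needed, since otherwise the minimum of $f$ could be written into the program.

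As in \cite{GM}, we measure a bound by the length of the enclosure it gives. Put
\[
w_L(f):=-L(-f)-L(f),\qquad w(f):=\max_Kf-\min_Kf .
\]
For a nonempty set $\A$ of exponents $\alpha$ with $1\le|\alpha|\le d$, let $R_L(\A)$ be the supremum of $w_L(f)/w(f)$ over all $f\ne0$ with support in $\A$. We write $R_L$ when $\A$ contains all these exponents, and $w_{\gp}$, $R_{\gp}$ when $L(f)=s(f,\mathbf g)$.

We show that the loss is due to geometric programming as such. Theorem \ref{tradeoff} gives the best relative error at each size: for $N\ge(2n)^C$,
\[
\inf\{R_L: L\text{ has size }N\}\ \asymp\ \Bigl(1+\frac n{\log N}\Bigr)^{(d-1)/2},
\]
whereas $R_{\gp}\asymp n^{(d-1)/2}$. The lower estimate comes from Theorem \ref{main}, which applies to sparse and dense polynomials alike. Whatever the numbers $|f_\alpha|$ are, a formulation of size $N$ satisfies
\[
w_L(f)\ge c\,(\log N)^{-(d-1)/2}\,w_{\gp}(f)
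\]
for all but a fraction $1/N$ of the choices of signs. Corollary \ref{support} adds that $R_L(\A)\ge c\,(\log N)^{-(d-1)}R_{\gp}(\A)$ for every $\A$.

The closest earlier argument is due to Fawzi \cite[Theorem 2]{F}. Using hypercontractivity, he shows that a linear formulation which bounds Gaussian quadratic forms on the sphere within a factor $2$ on average has size $\exp(\Omega(n^{1/3}))$, and he leaves open whether this is tight. Song and Parrilo \cite{SP} extend the result to small semidefinite blocks. In degree $d$ Fawzi's argument leads to the exponent $(d+1)/2$ on $\log N$. The main work here is to remove one full power of $\log N$. This gives the exact order, and for quadratic forms with random signs it turns $\exp(\Omega(n^{1/3}))$ into $\exp(\Omega(n))$. Ghosh \cite{Gh} studies integrality gaps of linear programs for polynomials on the Euclidean sphere, including the number of nonnegative polynomials needed to certify a bound. We have not made a detailed comparison, and claim no priority for any overlap in that setting.

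For constraint satisfaction problems, size lower bounds at constant approximation factors are proved in \cite{KMR}, \cite{BR}, \cite{KL} and \cite{PP}. Those of \cite{KL} and \cite{PP} are nearly or fully exponential, but they hold for semidefinite programs as well, so they do not measure the loss in question. That loss is real. With a semidefinite constraint, Hou and So \cite{HS} attain the ratio $O((n/\log n)^{d/2-1})$ for forms on a hyperellipsoid in randomized polynomial time. By Theorem \ref{tradeoff}, every formulation of polynomial size is worse by a factor of order at least $\sqrt{n/\log n}$.

\section{The Ghasemi--Marshall bound}

Let $\Delta(f)$ be the set of exponents $\alpha\ne de_1,\dots,de_n$ for which $f_\alpha\x^\alpha$ is not a square, and put $\alpha_0:=d-|\alpha|$. By \cite[Sections 2 and 3]{GM}, $-s(f,\mathbf g)$ is the optimal value of
\begin{equation}\label{gp}
\left\{
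\begin{array}{lll}
\text{Minimize}&\sum_{j=1}^m\lambda_j+\sum_{\alpha\in\Delta(f)}z_{\alpha,0}\\[3pt]
\text{s.t.}&\sum_{\alpha\in\Delta(f)}z_{\alpha,i}\le f_{de_i}+\lambda_j/a_i^d,& i\in I_j,\ j=1,\dots,m,\\[3pt]
&\prod_{i=0}^n(z_{\alpha,i}/\alpha_i)^{\alpha_i}\ge(f_\alpha/d)^d,&\alpha\in\Delta(f).
\end{array}\right.
\end{equation}
All unknowns are nonnegative, and the $z_{\alpha,i}$ with $\alpha_i=0$ are omitted. (In \cite{GM} the $z_{\alpha,0}$ are eliminated.)

For $f$ with support in $\A$, this is a formulation of size at most $C(n+|\A|)$. Its certificates are the nonnegative combinations of $1$, the $g_j$, the $x_i^d$, the square monomials with exponent in $\A$, and the polynomials $z_{\alpha,0}+\sum_iz_{\alpha,i}x_i^d+b_\alpha\x^\alpha$ which satisfy the last constraint of \eqref{gp} with $b_\alpha$ in place of $f_\alpha$. Each such constraint is a chain of at most $d$ power cones.

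None of the quantities we consider changes when the variables are rescaled, so we may choose the $a_i$ as is convenient. Define
\[
M(f):=\max_{\x\in K}\sum_\alpha|f_\alpha|\,|\x^\alpha|.
\]

\begin{thm}\label{gm} \

(1) $w_{\gp}(f)\le2M(f)$.

(2) $R_{\gp}(\A)\le C|\A|^{(d-1)/(2d)}$. In particular $R_{\gp}\le Cn^{(d-1)/2}$.
\end{thm}

\begin{proof}
(1) The argument extends that of \cite[Theorem 4.1(1)]{GM}. Take all $a_i=1$ and let $\varepsilon>0$. Let $\bar\x$ maximize $\sum|f_\alpha|\x^\alpha+\varepsilon d\sum\log x_i$ on $K\cap(0,\infty)^n$. Then all $g_j(\bar\x)=0$, and there are Lagrange multipliers $\lambda_j>0$ with
\[
\sum_\alpha\frac{\alpha_i}d|f_\alpha|\bar\x^\alpha+\varepsilon=\lambda_j\bar x_i^d,\qquad i\in I_j .
\]
Put $\bar x_0:=1$ and $z_{\alpha,i}:=\alpha_i|f_\alpha|\bar\x^\alpha/(d\bar x_i^d)$. The last constraint of \eqref{gp} holds with equality, and $\sum_{\alpha\in\Delta(f)}z_{\alpha,i}\le\lambda_j-|f_{de_i}|$ for $i\in I_j$. Summing the display over $i$ gives $\sum\lambda_j=\sum\frac{|\alpha|}d|f_\alpha|\bar\x^\alpha+n\varepsilon$. So the objective is at most $M(f)+n\varepsilon$. Let $\varepsilon\to0$, and argue in the same way for $-f$.

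(2) The Bohnenblust--Hille inequality \cite{BH}, in its form for real polynomials $p$ of degree at most $d$, says that
\[
\Bigl(\sum|p_\alpha|^{2d/(d+1)}\Bigr)^{(d+1)/(2d)}\le C\max_{[-1,1]^n}|p| .
\]
Apply it to $f(\bar x_1x_1,\dots,\bar x_nx_n)$, where $\bar\x$ attains $M(f)$. By H\"older's inequality, $M(f)\le C|\A|^{(d-1)/(2d)}\max_K|f|$. Finally $\max_K|f|\le w(f)$, because $f(0)=0$.
\end{proof}

\section{Comparison with an arbitrary formulation}

Suppose $f$ has support $\A$. For $\epsilon\in\{\pm1\}^\A$ and $\sigma\in[-1,1]^n$ put
\[
f^\epsilon:=\sum_{\alpha\in\A}\epsilon_\alpha|f_\alpha|\x^\alpha,\qquad f_{[\sigma]}:=f(\sigma_1x_1,\dots,\sigma_nx_n).
\]
Note that $M(f)=M(f^\epsilon)\ge\frac12w_{\gp}(f^\epsilon)$.

\begin{thm}\label{main}
Let $L$ be a formulation of size $N\ge2$, and let $f\ne0$.

(1) For all but a fraction at most $1/N$ of the $\epsilon\in\{\pm1\}^\A$,
\[
w_L(f^\epsilon)\ge c\,(\log N)^{-(d-1)/2}M(f).
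\]

(2) For some $\sigma\in[-1,1]^n$, $w_L(f_{[\sigma]})\ge c\,(\log N)^{-(d-1)}M(f)$.
\end{thm}

The polynomial $f_{[\sigma]}$ has support in $\A$, and $w(f_{[\sigma]})\le w(f)$. Hence part (2) and Theorem \ref{gm}(1) give:

\begin{cor}\label{support}
$R_L(\A)\ge c\,(\log N)^{-(d-1)}R_{\gp}(\A)$ for every $\A$ and every formulation $L$ of size $N\ge2$.
\end{cor}

In what follows, $P_tu(x):=\EE\,u(x+\sqrt t\,Z)$ is the heat semigroup in any dimension, $Z$ being a standard Gaussian vector. It is applied to bounded measurable functions, and $\|u\|$ is the supremum norm. We write $(u\otimes u')(\xi,\eta):=u(\xi)u'(\eta)$. A \emph{step matrix} is a function on $\RR^p\times\RR^n$ which is constant on the cells of a product of two finite measurable partitions. Its rank is the rank of its matrix of values.

\begin{proof}[Proof of Theorem \ref{main}]
Scale $f$ so that $M(f)=1$. Choose $\bar\x\in K$ with nonnegative coordinates and $\sum|f_\alpha|\bar\x^\alpha=1$. We construct a linear functional which is almost nonnegative on every family of certificates, and then evaluate it on the family that would exist if the theorem failed.

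\emph{Step 1: test points.} For $\psi:\RR\to[-1,1]$ and $\Lambda\ge1$ put
\[
\psi^\alpha(\eta):=\prod_i\psi(\eta_i)^{\alpha_i},\qquad
\mu(\alpha,\gamma):=\frac{\Lambda^{|\gamma|}}{\gamma!}\,\partial^\gamma P_1\psi^\alpha(0).
\]
There are a finitely valued $\psi$ and a number $\Lambda$, depending only on $d$, such that
\begin{equation}\label{dual}
\sum_{1\le|\gamma|\le d}|\mu(\alpha,\gamma)-1_{\gamma=\alpha}|\le\tfrac14\qquad\text{for }1\le|\alpha|\le d .
\end{equation}
To see this, let $\psi_0(y):=\max\{-1,\min\{1,y\}\}$, and first take $\psi(y)=\psi_0(y/\Lambda)$. For $0\le i,j\le d$,
\[
\frac{\Lambda^j}{j!}\,\partial^jP_1\psi^i(0)=\frac1{j!}\,\partial^jP_{\Lambda^{-2}}\psi_0^i(0)\longrightarrow1_{i=j}\qquad(\Lambda\to\infty),
\]
because $\psi_0^i$ is bounded and equals $y^i$ near $0$. Now $\mu(\alpha,\gamma)=0$ unless every variable of $\x^\gamma$ occurs in $\x^\alpha$. There are at most $\nu:=\binom{2d}d$ such $\gamma$, and for these $\mu(\alpha,\gamma)$ is a product of at most $d$ of the numbers just considered. So a large $\Lambda$ gives \eqref{dual} with $\frac18$ in place of $\frac14$. A close uniform approximation of $\psi$ by a finitely valued function then gives \eqref{dual}. The test points are
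\[
\x(\eta):=(\bar x_1\psi(\eta_1),\dots,\bar x_n\psi(\eta_n))\in K .
\]

\emph{Step 2: the functional.} Let $b\in\{1,d\}$. Consider an operator on $\RR^p\times\RR^n$ of the form
\[
\mathcal E=\sum_{\gamma\in\A}\zeta_\gamma\,\partial_\xi^{\beta(\gamma)}\partial_\eta^\gamma ,
\]
where the multi-indices $\beta(\gamma)$ are distinct, $1\le|\beta(\gamma)|\le b$, and $|\zeta_\gamma|\le\Lambda^{2d}$. Let $\delta_0\in(0,1)$ be a sufficiently small constant depending only on $d$. For an integer $k\ge1$ put
\[
\omega:=\frac{b+d}2-1,\qquad\delta:=\delta_0k^{-\omega},\qquad
\Psi(S):=\Bigl(1-\frac\delta k\,\mathcal E\Bigr)^kP_1S(0).
\]
We \emph{claim} that
\begin{equation}\label{claim}
\Psi(S)\ge-19e^{-k/4}\|S\|\quad\text{for each step matrix $S\ge0$ of rank at most $3$.}
\end{equation}
This follows from Theorem \ref{heat}(3), proved in the next section. Indeed, with $T=(d+20)k$ we have $\Psi(S)=\Phi(S(\cdot/\sqrt T))$, where $\Phi$ is the functional of that theorem for
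\[
\D=-\frac\delta k\sum_\gamma\zeta_\gamma\,T^{(|\beta(\gamma)|+|\gamma|)/2}\,\partial_\xi^{\beta(\gamma)}\partial_\eta^\gamma .
\]
This operator is given by a matrix $A$ with at most one nonzero entry in each row and column. So $A$ has norm at most $\delta_0\Lambda^{2d}(d+20)^d$, which is at most $\theta$ for small $\delta_0$.

Fix $k:=\lceil C\log N\rceil$, with $C$ so large that $38(N+1)e^{-k/4}\le\delta/(8N)$. Suppose that $\xi\mapsto p_\xi$ is a measurable, finitely valued family of polynomials, each the sum of a certificate and a nonnegative constant. Suppose also that $S(\xi,\eta):=p_\xi(\x(\eta))\le2$. By Lemma \ref{factor} below, $S$ is a sum of $N+1$ nonnegative step matrices of rank at most $3$, each bounded by $2$. Hence \eqref{claim} gives
\begin{equation}\label{lower}
\Psi(S)\ge-\frac\delta{8N}.
\end{equation}

\emph{Step 3: the value on a monomial.} Fix $\alpha\in\A$ and a bounded function $u$ on $\RR^p$. At most $\nu$ terms of $\mathcal E$ differentiate in $\eta$ only with respect to variables of $\psi^\alpha$, and the other terms annihilate $P_1(u\otimes\psi^\alpha)$. Let $\bar u$ be the Gaussian average of $u$ over the coordinates of $\xi$ which do not occur in these $\nu$ or fewer terms. Replacing $u$ by $\bar u$ does not change $\mathcal E^jP_1(u\otimes\psi^\alpha)(0)$. By Lemma \ref{gradient}(1), the $j$-th term in the binomial expansion of $\Psi(u\otimes\psi^\alpha)$ therefore has absolute value at most
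\[
\frac{\delta^j}{j!}\,(\nu\Lambda^{2d})^j\sqrt{(bj)!\,(dj)!}\;\|\bar u\|\le(C\delta j^\omega)^j\|\bar u\| .
\]
Here $C$ does not depend on $\delta_0$, so we may assume $C\delta j^\omega\le C\delta_0\le\frac12$ for $j\le k$. The terms with $j\ge2$ then add up to at most $C^2\delta^2\|\bar u\|\sum_{j\ge2}j^{2\omega}2^{2-j}$. Thus
\begin{equation}\label{expand}
\bigl|\Psi(u\otimes\psi^\alpha)-\EE u\cdot\EE\psi^\alpha+\delta\,\mathcal EP_1(u\otimes\psi^\alpha)(0)\bigr|\le C\delta^2\|\bar u\|,
\end{equation}
where the expectations are Gaussian and $C$ is still independent of $\delta_0$.

\emph{Step 4: proof of (1).} Take $\xi\in\RR^\A$, $\epsilon_\gamma:=\sgn\xi_\gamma$ (with $\sgn0:=1$), $b=1$, and
\[
\mathcal E:=\sum_{\gamma\in\A}\frac{\Lambda^{|\gamma|}}{\gamma!}\,\frac\partial{\partial\xi_\gamma}\,\partial^\gamma_\eta .
\]
Then $\omega=(d-1)/2$. Let $\Gamma:=\{\epsilon:w_L(f^\epsilon)<\delta/4\}$, and note that $\Gamma=-\Gamma$. We must show that $\Pr(\Gamma)\le1/N$.

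Since $0\in K$ and $f(0)=0$, we have $L(-f^\epsilon)\le0$. Hence $L(f^\epsilon)>-\delta/4$ for $\epsilon\in\Gamma$, and \eqref{lower} applies to
\[
S(\xi,\eta):=1_\Gamma(\epsilon)\Bigl(\frac\delta4+f^\epsilon(\x(\eta))\Bigr)
=\frac\delta4\,1_\Gamma+\sum_\alpha|f_\alpha|\bar\x^\alpha\;u_\alpha\otimes\psi^\alpha,
\]
where $u_\alpha:=1_\Gamma\epsilon_\alpha$. By symmetry $\EE u_\alpha=0$. Conditioning on at most $\nu$ signs multiplies a probability by at most $2^\nu$, so $\|\bar u_\alpha\|\le2^\nu\Pr(\Gamma)$. Moreover
\[
\frac{\partial P_1u_\alpha}{\partial\xi_\gamma}(0)=\EE[u_\alpha\xi_\gamma]=\sqrt{2/\pi}\;\EE[1_\Gamma\epsilon_\alpha\epsilon_\gamma].
\]
By \eqref{dual},
\[
\mathcal EP_1(u_\alpha\otimes\psi^\alpha)(0)=\sqrt{2/\pi}\sum_{\gamma\in\A}\mu(\alpha,\gamma)\,\EE[1_\Gamma\epsilon_\alpha\epsilon_\gamma]\ge\tfrac34\sqrt{2/\pi}\,\Pr(\Gamma).
\]
As $\frac34\sqrt{2/\pi}>\frac12$, \eqref{expand} gives $\Psi(u_\alpha\otimes\psi^\alpha)\le-\frac\delta2\Pr(\Gamma)$ for small $\delta_0$. Also $\Psi(1_\Gamma\otimes1)=\Pr(\Gamma)$. So $\Psi(S)\le-\frac\delta4\Pr(\Gamma)$, and \eqref{lower} gives $\Pr(\Gamma)\le1/N$.

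\emph{Step 5: proof of (2).} Replacing $f$ by $-f$ if necessary, assume that $\sum f_\alpha\bar\x^\alpha(\EE\psi^\alpha)^2\le0$. Take $\xi\in\RR^n$, $\sigma_i:=\psi(\xi_i)$, $b=d$, and
\[
\mathcal E:=\sum_{\gamma\in\A}\sgn(f_\gamma)\Bigl(\frac{\Lambda^{|\gamma|}}{\gamma!}\Bigr)^2\partial_\xi^\gamma\partial_\eta^\gamma .
\]
Then $\omega=d-1$. Suppose that $w_L(f_{[\sigma]})<\delta/4$ for all $\sigma$. Then \eqref{lower} applies to
\[
S(\xi,\eta):=\frac\delta4+f_{[\sigma]}(\x(\eta))=\frac\delta4+\sum_\alpha f_\alpha\bar\x^\alpha\,\psi^\alpha\otimes\psi^\alpha .
\]
By \eqref{dual},
\[
\sgn(f_\alpha)\,\mathcal EP_1(\psi^\alpha\otimes\psi^\alpha)(0)\ge\mu(\alpha,\alpha)^2-\sum_{\gamma\in\A,\,\gamma\ne\alpha}\mu(\alpha,\gamma)^2\ge\tfrac9{16}-\tfrac1{16}=\tfrac12 .
\]
So \eqref{expand} gives $\Psi(S)\le\frac\delta4-\frac\delta2+C\delta^2\le-\frac\delta8$. This contradicts \eqref{lower}.
\end{proof}

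Step 2 used the following form of the factorization theorem of Yannakakis \cite{Y} and Gouveia, Parrilo and Thomas \cite{GPT}.

\begin{lemma}\label{factor}
For each formulation of size $N$ there are linear spaces $V_1,\dots,V_N$ of functions on $K$, of dimension at most $3$, such that every certificate agrees on $K$ with a sum $p_1+\dots+p_N$, where $p_l\in V_l$ and $p_l\ge0$.
\end{lemma}

\begin{proof}
Write $\CC:=\prod\CC_l$. Replacing each $\CC_l$ by the $l$-th projection of $E\cap\CC$ does not change $E\cap\CC$. Linear maps carry relative interiors onto relative interiors, so $E$ now meets the relative interior of $\CC$. For $\x\in K$, the functional $y\mapsto\Pi(y)(\x)$ on $E\cap\operatorname{span}\CC$ is nonnegative on $E\cap\CC$. By Krein's extension theorem it extends to a linear functional $\sum_l\phi_{\x,l}(y_l)$ on $\operatorname{span}\CC$ which is nonnegative on $\CC$. Then $\phi_{\x,l}\ge0$ on $\CC_l$. Let $V_l$ consist of the functions $\x\mapsto\phi_{\x,l}(y_l)$ with $y_l\in\operatorname{span}\CC_l$.
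\end{proof}

\section{Positivity for a perturbed heat semigroup}

For a smooth function $u$ put $Du:=(\nabla u,\nabla^2u,\dots,\nabla^du)$. We regard a tensor, or a list of tensors, as the vector of all its entries, with Euclidean norm $|\cdot|$. A matrix $A$ of the appropriate shape defines a differential operator $\D$ with constant coefficients on $\RR^p\times\RR^n$ by
\[
\D(u\otimes u')(\xi,\eta)=\langle Du(\xi),A\,Du'(\eta)\rangle .
\]

\begin{thm}\label{heat}
There is $\theta>0$, depending only on $d$, with the following property. Suppose $A$ has operator norm at most $\theta$. For an integer $k\ge1$ put $T:=(d+20)k$ and $\Phi(S):=(1+\D)^kP_TS(0)$. Then:

(1) $|\Phi(u\otimes u')|\le2\|u\|\|u'\|$.

(2) $\Phi(u\otimes u')\ge-e^{-k}\|u\|\|u'\|$ if $u,u'\ge0$.

(3) $\Phi(S)\ge-(6q+1)e^{-k/(q+1)}\|S\|$ for each step matrix $S\ge0$ of rank at most $q$.
\end{thm}

The point is that $\theta$ does not depend on $k$, $p$ or $n$. The terms in the expansion of $(1+\D)^k$ can be far larger than the leading one, so (2) cannot be proved by estimating them separately. We show instead that one factor $1+\D$, together with part of the heat flow, turns a product of nonnegative functions into a positive combination of such products. A piece which uses up time $t$ has weight exponentially small in $t$, so $k$ factors can be absorbed in time $O(k)$.

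\begin{proof}
Let $\kappa\ge1$ be the constant of Lemma \ref{layers} below, and put $\theta:=1/(18\kappa^2)$. For $0\le j\le k$ and $t\ge0$ define
\[
\Phi_{j,t}(S):=(1+\D)^jP_{\tau}S(0),\qquad\tau:=dk+t .
\]
This functional is integration against an integrable kernel, and $\Phi=\Phi_{k,20k}$.

(1) Let $\|u\|,\|u'\|\le1$, $U:=P_\tau u$ and $U':=P_\tau u'$. For $i\le k$ we have $\D^i(U\otimes U')=\langle D^iU,A^{\otimes i}D^iU'\rangle$. The vector $D^iU$ consists of $d^i$ tensors $\nabla^lU$ with $i\le l\le di\le\tau$. By Lemma \ref{gradient}(1), each has squared norm at most $l!/\tau^l\le i!/\tau^i$. So $|\D^i(U\otimes U')|\le\theta^i\,i!/k^i$. Since $\binom ji\le k^i/i!$,
\begin{equation}\label{bounded}
|\Phi_{j,t}(u\otimes u')|\le2\|u\|\|u'\| .
\end{equation}

(2) Put $B_0:=0$ and $B_j:=20+25B_{j-1}$. We prove by induction on $j$ that
\begin{equation}\label{induction}
\Phi_{j,t}(u\otimes u')\ge-B_je^{-t/4}\|u\|\|u'\|\qquad\text{for all }t\ge0\text{ and }u,u'\ge0 .
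\end{equation}
Since $B_k\le e^{4k}$, the case $j=k$, $t=20k$ gives (2). The case $j=0$ is clear.

Let $j\ge1$, and assume $u,u'$ take values in $[0,1]$. Apply Lemma \ref{layers} to both functions, marking the pieces of $u'$ by primes. Let $\ell\ge0$ be the largest index with $t_\ell\le t$, so that $t_\ell>(t-1)/2$. For $1\le r,r'\le\ell$ put $\bar t:=\max\{t_r,t_{r'}\}$,
\[
y:=P_{\bar t-t_r}y_r,\quad z:=P_{\bar t-t_r}z_r,\quad y':=P_{\bar t-t_{r'}}y'_{r'},\quad z':=P_{\bar t-t_{r'}}z'_{r'},
\]
and
\[
W_{r,r'}:=\tfrac19\,y\otimes y'+\D(z\otimes z').
\]
For $0\le h\le1$ put
\[
X_h:=h\,u_\ell\otimes P_{t_\ell}u'+h\,(P_{t_\ell}u-hu_\ell)\otimes u'_\ell .
\]
Thus $P_{t_\ell}(u\otimes u')=(P_{t_\ell}u-hu_\ell)\otimes(P_{t_\ell}u'-hu'_\ell)+X_h$. Expand $(1+\D)P_\tau(u\otimes u')$, using \eqref{ysum} in the term coming from $1$ and \eqref{zsum} in the term coming from $\D$. Applying $(1+\D)^{j-1}$ gives
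\begin{equation}\label{recursion}
\Phi_{j,t}(u\otimes u')=\sum_{r,r'}\Phi_{j-1,t-\bar t}(W_{r,r'})+\Phi_{j-1,t-t_\ell}(X_{h_\ell})+(\Phi_{j,t-t_\ell}-\Phi_{j-1,t-t_\ell})(X_1).
\end{equation}
Each $X_h$ is a sum of two products of norm at most $e^{-t_\ell}$. By \eqref{bounded}, the last two terms of \eqref{recursion} have total absolute value at most $12e^{-t_\ell}\le20e^{-t/4}$.

Now consider $W_{r,r'}$. The semigroup commutes with $D$ and is an average, so $|Dz|\le\kappa y$ and $|Dz'|\le\kappa y'$. Therefore
\[
W_{r,r'}(\xi,\eta)=\tfrac19\,y(\xi)y'(\eta)\bigl(1+\tfrac12\langle F(\xi),F'(\eta)\rangle\bigr),
\]
where $F:=Dz/(\kappa y)$ and $F':=18\kappa\,A\,Dz'/y'$ take values in the unit ball. (Put $0/0:=0$.)

We use Grothendieck's inequality with Krivine's bound $K_G<2$ \cite{Kr}, in its dual form: for finitely many vectors $F_i,F'_l$ in the unit ball of a Euclidean space, the matrix $(\frac12\langle F_i,F'_l\rangle)$ is a convex combination of matrices $(\sigma_i\sigma'_l)$ with $\sigma_i,\sigma'_l=\pm1$. If $F,F'$ are finitely valued, it follows that $1+\frac12\langle F,F'\rangle$ is a convex combination of functions
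\[
1+\sigma\otimes\sigma'=2\,\bigl(1_{\sigma=1}\otimes1_{\sigma'=1}+1_{\sigma=-1}\otimes1_{\sigma'=-1}\bigr).
\]
The induction hypothesis, with $\|y\|\le5e^{-t_r/2}$, $\|y'\|\le5e^{-t_{r'}/2}$ and $\bar t\le t_r+t_{r'}$, then gives
\[
\Phi_{j-1,t-\bar t}(W_{r,r'})\ge-\tfrac49B_{j-1}e^{-(t-\bar t)/4}\|y\|\|y'\|\ge-\tfrac{100}9B_{j-1}e^{-t/4}e^{-(t_r+t_{r'})/4}.
\]
The same holds for general $F,F'$, since they are uniform limits of finitely valued measurable maps into the unit ball. As $\sum_{r\ge1}e^{-t_r/4}<\frac32$, the sum in \eqref{recursion} is at least $-25B_{j-1}e^{-t/4}$. This proves \eqref{induction}.

(3) Assume $\|S\|=1$ and put $\varepsilon:=3e^{-k/(q+1)}$. The columns $S(\cdot,\eta)$ lie in the unit ball of a space $V$ of dimension at most $q$, with the supremum norm. Expanding in an Auerbach basis of $V$ writes any step matrix $S'$ with columns in $V$ as a sum of at most $q$ products of norm at most $\|S'\|$. So $|\Phi(S')|\le2q\|S'\|$ by (1). This settles the case $\varepsilon>1$.

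If $\varepsilon\le1$, choose a maximal $\varepsilon$-separated set of columns. It has at most $(3/\varepsilon)^q$ elements. Replace each column of $S$ by a nearest element of this set. The result $S_0$ is a sum of at most $(3/\varepsilon)^q$ products of functions with values in $[0,1]$, and $\|S-S_0\|\le\varepsilon$. By (2), $\Phi(S)\ge-(3/\varepsilon)^qe^{-k}-2q\varepsilon$, as required.
\end{proof}

It remains to prove the two lemmas. The first is a standard consequence of hypercontractivity.

\begin{lemma}\label{gradient}
Let $s>0$, $i\ge1$ and $v:=P_su$.

(1) $|\nabla^iv|^2\le i!\,s^{-i}\|u\|^2$.

(2) If $0\le u\le1$ and $v>0$, then $|\nabla^iv|\le e\sqrt{i!}\;v\,\bigl((1+\log(1/v))/s\bigr)^{i/2}$.
\end{lemma}

\begin{proof}
Let $B$ be a symmetric tensor of order $i$ with $|B|=1$. Differentiating the Gaussian density gives
\[
\langle B,\nabla^iv(x)\rangle=s^{-i/2}\,\EE[u(x+\sqrt s\,Z)H(Z)],
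\]
where $H$ is a combination of Hermite polynomials of total degree $i$, and $\EE H^2=i!$. The Cauchy--Schwarz inequality gives (1). For (2), use the hypercontractive estimate $\|H\|_{L^q}\le(q-1)^{i/2}\|H\|_{L^2}$, valid for $q\ge2$ \cite[Theorem 5.10]{J}. By H\"older's inequality the expectation is at most $v^{1-1/q}(q-1)^{i/2}\sqrt{i!}$. Take $q=2+\log(1/v(x))$, so that $v^{-1/q}\le e$.
\end{proof}

The second lemma splits $P_\tau u$ into layers in two compatible ways. Its schedule of doubling times, with a shrinking margin, is modelled on the coin simulations of Nacu and Peres \cite{NP}. A decomposition along dyadic noise levels, into squares of matrix-valued functions, is used by Kothari and Lin \cite{KL}.

\begin{lemma}\label{layers}
Put $t_r:=2^r-1$ and $h_r:=(1+2^{1-r})/3$. There is $\kappa\ge1$, depending only on $d$, with the following property. For each measurable $u:\RR^p\to[0,1]$ there are functions $u_r$ $(r\ge0)$ and smooth functions $y_r,z_r$ $(r\ge1)$ such that
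\[
0\le u_r\le e^{-t_r},\qquad0\le z_r\le y_r\le5e^{-t_r/2},\qquad|Dz_r|\le\kappa y_r,
\]
and, for all $\ell\ge0$ and $\tau\ge t_\ell$,
\begin{align}
P_\tau u&=\sum_{r=1}^\ell P_{\tau-t_r}z_r+P_{\tau-t_\ell}u_\ell,\label{zsum}\\
P_\tau u&=\frac13\sum_{r=1}^\ell P_{\tau-t_r}y_r+h_\ell\,P_{\tau-t_\ell}u_\ell.\label{ysum}
\end{align}
\end{lemma}

\begin{proof}
Fix a smooth $\chi:\RR\to[0,1]$ which vanishes on $(-\infty,-2]$ and equals $1$ on $[-1,\infty)$. Put $s_r:=t_r-t_{r-1}=2^{r-1}$ and $u_0:=u$. Define recursively
\begin{gather*}
v_r:=P_{s_r}u_{r-1},\qquad z_r:=v_r\,\chi\Bigl(\frac{t_{r-1}+\log v_r}{s_r}\Bigr),\\
u_r:=v_r-z_r,\qquad y_r:=z_r+\frac{v_r+z_r}{s_r}.
\end{gather*}
The function $v_r$ is either everywhere positive or identically zero, and in the latter case we put $z_r:=0$.

Where $u_r\ne0$, the argument of $\chi$ is less than $-1$, so $u_r\le v_r<e^{-t_r}$. Consequently $v_r\le e^{-t_{r-1}}$ everywhere, and $y_r\le3v_r\le3e^{1/2}e^{-t_r/2}\le5e^{-t_r/2}$. The identities
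\[
P_{s_r}u_{r-1}=z_r+u_r,\qquad\Bigl(1+\frac2{s_r}\Bigr)P_{s_r}u_{r-1}=y_r+\Bigl(1+\frac2{s_{r+1}}\Bigr)u_r
\]
telescope to \eqref{zsum} and \eqref{ysum}.

To bound $Dz_r$, write $s:=s_r\ge1$ and $v:=e^{t_{r-1}}v_r$. Then $e^{t_{r-1}}z_r=\phi(v)$, where $\phi(v):=v\chi(s^{-1}\log v)$. This function vanishes on the open set where $v<e^{-2s}$. Elsewhere Lemma \ref{gradient}(2) gives $|\nabla^iv|\le Cv$ for $1\le i\le d$. Differentiating $\phi$, we find
\[
|v\phi'(v)|\le\phi(v)+Cv/s,\qquad|v^l\phi^{(l)}(v)|\le Cv/s\quad(2\le l\le d).
\]
By the chain rule, $\nabla^i(\phi(v))$ is a sum of at most $C$ terms $\phi^{(l)}(v)\,\nabla^{i_1}v\otimes\dots\otimes\nabla^{i_l}v$, up to a permutation of indices. The Euclidean norm is multiplicative on tensor products, so $|D(\phi(v))|\le C(\phi(v)+v/s)$. That is, $|Dz_r|\le C(z_r+v_r/s_r)\le Cy_r$.
\end{proof}

\section{The best bound of a given size}

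In this section we take $a_i=|I_j|^{1/d}$ for $i\in I_j$. By H\"older's inequality,
\[
[-1,1]^n\subseteq K\subseteq\sqrt n\,B_2,
\]
where $B_2$ is the Euclidean unit ball.

\begin{thm}\label{tradeoff} \

(1) Every formulation $L$ of size $N\ge2$ satisfies $R_L\ge c\,(1+n/\log N)^{(d-1)/2}$.

(2) If $N\ge(2n)^C$, then some formulation $L$ of size $N$ satisfies $R_L\le C\,(1+n/\log N)^{(d-1)/2}$.
\end{thm}

The construction in (2), which restricts the arguments of a multilinear form to a finite sample, follows Khot and Naor \cite{KN} and Hou and So \cite{HS}.

\begin{proof}
(1) Since $R_L\ge1$, we may assume $n\ge d$. Choose disjoint sets of indices $J_1,\dots,J_d$ of size $\lfloor n/d\rfloor$, and put
\begin{equation}\label{hard}
f:=\prod_{l=1}^d\sum_{i\in J_l}x_i .
\end{equation}
Then $M(f)\ge f(1,\dots,1)\ge cn^d$. For random $\epsilon$, regard $f^\epsilon$ as a $d$-linear form on the spaces $\RR^{J_l}$. By Hoeffding's inequality, its absolute value at fixed vectors of length at most $1$ exceeds $h$ with probability at most $2e^{-h^2/2}$. Its norm is at most twice its largest absolute value on a product of $\frac1{2d}$-nets of the unit balls, and there is such a product with at most $(4d+1)^n$ points. So the norm is at most $C\sqrt n$ with probability at least $\frac34$. In that case $w(f^\epsilon)\le Cn^{(d+1)/2}$. By Theorem \ref{main}(1), $w_L(f^\epsilon)\ge cn^d(\log N)^{-(d-1)/2}$ with probability at least $\frac12$. Some $\epsilon$ has both properties, which proves (1).

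(2) Put $k:=\min\{n,\lfloor(\log N)/(8d)\rfloor\}$. Lemma \ref{sample} below provides a finite set $Q\subseteq K$ with $K\subseteq\rho\operatorname{conv}Q$, where $\rho=C\sqrt{n/k}$. Let $F_l$ be the symmetric $l$-linear form of the homogeneous part of $f$ of degree $l$, and define
\[
B(f):=\sum_{l=1}^d\rho^{l-1}\max_{q_1,\dots,q_{l-1}\in Q}\ \max_{\x\in K}F_l(q_1,\dots,q_{l-1},\x).
\]
By multilinearity, $\max_K|f|\le B(f)$. Conversely, the coefficients of the univariate polynomial $h\mapsto f(h\x)$ are at most $C$ times its largest absolute value on $[-1,1]$. Together with the polarization formula, this gives $|F_l|\le C\max_K|f|$ on $K^l$. Hence $B(f)\le C\rho^{d-1}w(f)$.

Take as certificates the polynomials $r+f$ with $r\ge B(f)$. They are nonnegative on $K$, and $w_L(f)=2B(f)$. So $R_L\le C\rho^{d-1}$, which is the required estimate.

It remains to count cones. The maximum on $K$ of a linear form with coefficient vector $\mathbf b$ is $\sum_j|I_j|^{1/d}\|\mathbf b_{I_j}\|_{d/(d-1)}$. The inequality $\|\mathbf b_I\|_{d/(d-1)}\le h$ holds if and only if there are $h_i\ge0$ with $\sum_{i\in I}h_i=h$ and $|b_i|\le h_i^{1-1/d}h^{1/d}$. So each tuple $(q_1,\dots,q_{l-1})$ needs at most $Cn$ cones. The coefficients of $f$, which are free variables, need at most $Cn^d$. The total is at most $Cn^{2d}e^{4dk}\le Cn^{2d}\sqrt N\le N$. Adding zero cones makes the size exactly $N$.
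\end{proof}

\begin{lemma}\label{sample}
For each integer $1\le k\le n$ there is a symmetric set $Q\subseteq K$ with $|Q|\le Cn^2e^{4k}$ and $K\subseteq C\sqrt{n/k}\,\operatorname{conv}Q$.
\end{lemma}

\begin{proof}
By the theorem of Litvak, Pajor, Rudelson and Tomczak-Jaegermann on random $\pm1$ polytopes \cite[Section 4]{LPRT}, there is a symmetric set $Q_1\subseteq\{\pm1\}^n$ of at most $Cne^k$ points whose convex hull contains $c\,([-1,1]^n\cap\sqrt k\,B_2)$.

Put $h:=\log(en/k)$ and $b:=\lceil k/h\rceil\le k$. In the section of $K$ by each coordinate subspace of dimension $b$, choose a $\frac12$-net of at most $5^b$ points for the norm with unit ball $K$. Its convex hull contains the section scaled by $\frac12$. Let $Q_2$ be the union of these nets and their negatives. Since $\log(en/b)\le h+\log h\le2h$,
\[
|Q_2|\le2\cdot5^b(en/b)^b\le2\cdot5^ke^{2k+2h}\le Cn^2e^{4k}.
\]

Write $\x\in K$ as $\x'+\x''$, where $\x''$ keeps the coordinates of absolute value greater than $\sqrt{n/k}$. Since $|\x|^2\le n$, we have $\x'\in C\sqrt{n/k}\,\operatorname{conv}Q_1$, and $\x''$ has at most $k$ nonzero coordinates. So $\x''$ is a sum of $\lceil h\rceil\le C\sqrt{n/k}$ points of $K$, each with at most $b$ nonzero coordinates. Each of these lies in $2\operatorname{conv}Q_2$. Take $Q:=Q_1\cup Q_2$.
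\end{proof}

\begin{rem} \

(1) The exponent in Theorem \ref{main}(1) is sharp. Take $f$ as in \eqref{hard} and $(2n)^C\le N\le e^n$. For at least three quarters of the signs, the formulation of Theorem \ref{tradeoff}(2) has $w_L(f^\epsilon)\le C(\log N)^{-(d-1)/2}M(f)$. We do not know the best exponent in Corollary \ref{support}.

(2) For the same $f$, the program \eqref{gp} for $f^\epsilon$ does not depend on $\epsilon$. Hence $s(f^\epsilon,\mathbf g)=s(-f,\mathbf g)\le-cn^d$. With Theorem \ref{gm}, this gives $R_{\gp}\asymp n^{(d-1)/2}$ for every partition. So the advantage of the case $m=1$ suggested by the experiments in \cite{GM} is, in the worst case, at most a factor depending on $d$. This estimate uses only classical tools. Its analogue for the McCormick relaxation of bilinear functions is in \cite{BDKMR}.

(3) The relative error tabulated in \cite{GM} has the length of Lasserre's enclosure of degree $d$ in the denominator. This ratio is also large for every small formulation. With $f$ as in \eqref{hard}, write $f^\epsilon=X^{\mathsf T}GY$. Here $X$ lists the products of one variable from each of $J_1,\dots,J_{d/2}$, $Y$ does the same for the remaining sets, and $G$ is a square matrix of random signs. By the net argument above, $G$ has operator norm at most $\lambda:=Cn^{d/4}$ with probability at least $\frac34$. Then $\frac\lambda2(|X|^2+|Y|^2)\pm f^\epsilon$ is a sum of squares. So is $n^{d/2-1}\sum x_i^d-|X|^2-|Y|^2$, by Hurwitz's sum of squares form of the arithmetic-geometric mean inequality. Since $n-\sum x_i^d=\sum|I_j|g_j$, Lasserre's enclosure has length at most $Cn^{3d/4}$. For at least a quarter of the signs, the enclosure given by a formulation of size $N$ is therefore longer by a factor at least $c\,n^{d/4}(\log N)^{-(d-1)/2}$.

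(4) The proof of Theorem \ref{main} uses only that $K$ is compact and stable under $\x\mapsto(\sigma_1x_1,\dots,\sigma_nx_n)$ for $\sigma\in[-1,1]^n$. It applies, for instance, to polynomials of any fixed degree on the Euclidean ball. By Theorem \ref{heat}(3) it also applies to cones of any dimension $q$, such as small semidefinite blocks, with $q\log(qN)$ in place of $\log N$. The constants deteriorate as $d$ grows, and we make no claim when $d$ is large compared with $\log N$.
\end{rem}

\end{document}
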